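# Parameter Convergence Under Filtered Transformation: Independence of the Filters and Dependence on the Adaptation Gain

Claude

*Autonomous unpublished manuscript*

*Abstract*— Estimators based on filtered transformation are tuned through a bank of filters and a constant adaptation gain matrix. This paper determines how each choice affects the convergence of $q$ parameter estimates without persistent excitation. The regressor is assumed bounded, and the output-injection gain is assumed bounded above and away from zero. The filters have no effect: every estimator in a class of dissipative designs converges if and only if the plain gradient law with the same gain matrix does. The gain matrix can be decisive. For $q\ge4$, the possible sets of convergent gains are exactly the $G_\delta$ cones of positive definite matrices, and each one is realized by a smooth regressor with positive definite average Gramian. For $q=3$, every $G_\delta$ set is realized along a one-parameter family of diagonal gains. For $q\le2$, convergence does not depend on the gain. Hence, for $q\ge3$, no excitation condition that is invariant under linear changes of the parameters is necessary and sufficient for convergence with a given gain.

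## I. INTRODUCTION

For a bounded regressor, *persistency of excitation* (PE) characterizes uniform exponential convergence of the gradient estimator, but it is not needed for asymptotic convergence. A common way to relax it is to extend the regressor by filters [2, 3] and to require that a determinant not be square integrable [4, 5]. Tavan, Sabahi and Hoseinzadeh [1] brought this idea to adaptive observers by replacing the dynamic vector of the filtered transformation with a dynamic matrix. They asked how the filters should be tuned, for a given regressor, to meet the convergence condition. Their adaptation gain $\Gamma$ serves only to shape the transient.

It is known that filtering does not remove the need for PE when uniform exponential convergence is required [6, 7]. Asymptotic convergence is less well understood. Sufficient conditions on the Gramians over consecutive windows are given in [8, 9]. A condition of this type is sharp for classes of regressors [10], but is not necessary for an individual regressor [8]. The lack of a necessary and sufficient condition for adaptive error models is also noted in [11].

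In this paper, the two kinds of tuning are shown to play roles opposite to those suggested in [1]. Under the boundedness conditions of Assumption 1 below, there are two main results.

1. The set of gains for which an estimator converges does not depend on the number of filters, their poles or the output feedback in them. It is shared by the gradient law, the schemes of Lion and Kreisselmeier, and regularized least squares with forgetting (Proposition 1).
2. This set is a $G_\delta$ cone, and for $q\ge4$ it obeys no other restriction (Proposition 2). For instance, convergence may hold only for the multiples of one prescribed matrix, or fail only for them. Dependence on $\Gamma$ first appears at $q=3$.

The proofs draw on several known ideas. The duality argument behind the first result is in the spirit of Weyl's invariance of the limit-point case [12]. Slow transport goes back to Kato [13], and nearly lossless rotation by projections is used in [14]. Generating holonomy from curvature is due to Ambrose and Singer [15]. Generating functions of a parameter by Lie brackets is the method of ensemble control [16, 17]. Here the ensemble parameter is the adaptation gain and the control is the regressor.

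## II. PROBLEM STATEMENT AND PRELIMINARY

The systems studied in [1] are

$$\dot y=f(y,t)x+g_0(y,t),\qquad \dot x=g_1(y,t)+\varphi^\top(y,t)\theta, \tag{1}$$

with measured $y\in\mathbb R$, unmeasured $x\in\mathbb R$ and unknown constant $\theta\in\mathbb R^q$. Let $\mathcal P$ be the set of symmetric positive definite $q\times q$ matrices.

An estimator is specified by a gain $\Gamma\in\mathcal P$, a number $r\ge1$ of filters, a symmetric positive definite $B\in\mathbb R^{r\times r}$ and an increasing $C^1$ function $k(y)$. Put $a=|f|k'(y)$ and $\iota=\mathrm{col}[1,\dots,1]\in\mathbb R^r$. The estimator is

$$\dot M^\top=-a(I+B)M^\top+\iota\varphi^\top, \tag{2}$$

$$F=a\begin{bmatrix}I&-BM^\top\\ \Gamma MB&\Gamma MBM^\top\end{bmatrix},\qquad \beta=\mathrm{sgn}(f)\,k\begin{bmatrix}\iota\\ \Gamma MB\iota\end{bmatrix}, \tag{3}$$

$$\dot\zeta=-F(\zeta+\beta)+\begin{bmatrix}\iota g_1\\0\end{bmatrix}-\mathrm{sgn}(f)\left(k'g_0\begin{bmatrix}\iota\\ \Gamma MB\iota\end{bmatrix}+k\begin{bmatrix}0\\ \Gamma\dot MB\iota\end{bmatrix}\right). \tag{4}$$

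The error $z=\mathrm{col}[z_1,z_2]=\mathrm{col}[\iota x-M^\top\theta,\theta]-\zeta-\beta$ satisfies

$$\dot z=-Fz, \tag{5}$$

and $z_2$ is the parameter error. The case $r=q$ is the dynamic-matrix estimator of [1]. The case $r=1$ is its dynamic-vector estimator with scalar $B$.

A trajectory of (1) is now fixed, so that $\varphi$ and $a$ are functions of time.

*Assumption 1:* The trajectory exists for all $t\ge0$, $f$ keeps its sign, $\varphi$ is bounded and measurable, and $0<a_-\le a(t)\le a_+<\infty$.

An estimator is said to *converge* if every solution of its error equation tends to zero. The reference estimator is the gradient law

$$\dot\mu=-\mu+\varphi,\qquad \dot v=-\Gamma\mu\mu^\top v, \tag{6}$$

with error $v\in\mathbb R^q$. The object of study is

$$\mathcal S(\varphi)=\{\Gamma\in\mathcal P:\ \text{the gradient law (6) converges}\}.$$

A subset of $\mathcal P$ is a *cone* if it is invariant under multiplication by positive scalars. It is $G_\delta$ if it is a countable intersection of open sets. Write $|v|_\Gamma^2=v^\top\Gamma^{-1}v$; this norm does not increase along (6). The term $\Gamma$-*orthogonal* refers to the corresponding inner product. The $\mathcal L_2[0,T]$ norm is denoted by $\|\cdot\|_T$, the standard basis vectors by $e_i$, and constants independent of time by $C$.

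*Definition 1:* Let $\Psi,\tilde\Psi$ be bounded measurable matrix signals with $q$ rows. Then $\Psi$ is *dominated* by $\tilde\Psi$ if there is $C$ such that

$$\|\Psi^\top v\|_T\le C\Big(\|\tilde\Psi^\top v\|_T+\|\dot v\|_T+\sup_{[0,T]}|v|\Big) \tag{7}$$

for all $T$ and all absolutely continuous $v:[0,T]\to\mathbb R^q$. The signals are *equivalent* if each is dominated by the other.

Domination is transitive. Besides (2), consider Kreisselmeier's extension

$$\dot\Omega=-\nu\Omega+\mu\mu^\top,\qquad \nu>0,\quad\Omega(0)\ge0. \tag{8}$$

*Lemma 1:* Under Assumption 1, the signals $M$, $\Omega^{1/2}$ and $[\mu\ \ \Omega^{1/2}]$ are equivalent to $\mu$. So is every bounded signal that differs from $\mu$ by an element of $\mathcal L_2$.

*Proof:* The signal $\eta=(M^\top-\iota\mu^\top)v$ satisfies

$$\dot\eta=-a(I+B)\eta+\big(I-a(I+B)\big)\iota\,\mu^\top v+(M^\top-\iota\mu^\top)\dot v.$$

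This filter is exponentially stable with bounded coefficients, so $M$ is dominated by $\mu$. The converse follows in the same way from $\eta=(\mu-Me_1)^\top v$, which satisfies

$$\dot\eta=-\eta+e_1^\top\big(a(I+B)-I\big)M^\top v+(\mu-Me_1)^\top\dot v.$$

Integrating the derivative of $v^\top\Omega v$ gives

$$\Big|\nu\|\Omega^{1/2}v\|_T^2-\|\mu^\top v\|_T^2\Big|\le C\Big(\sup_{[0,T]}|v|^2+\|\Omega^{1/2}v\|_T\|\dot v\|_T\Big),$$

which yields (7) in both directions. The remaining claims are immediate. ∎

*Definition 2:* Let $\Psi$ be equivalent to $\mu$, and put $N=\mathrm{diag}(I,\Psi^\top)$ and $D=\mathrm{diag}(I,\Gamma)$. A *dissipative estimator with gain* $\Gamma$ is one whose error $z=\mathrm{col}[z_1,z_2]$, with $z_1$ possibly absent, obeys

$$\dot z=-DN^\top A(t)Nz \tag{9}$$

with $A$ bounded and measurable, and which admits a locally absolutely continuous $P(t)$ such that

$$P=D^{-1}+N^\top R(t)N\ge cI,\qquad \frac{d}{dt}(z^\top Pz)\le-c|Nz|^2 \tag{10}$$

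along all solutions, for some bounded symmetric $R$ and some $c>0$.

By Lemma 1, the following error equations are of this type.

- Equation (5), with $\Psi=M$, $A=a\begin{bmatrix}I&-B\\B&B\end{bmatrix}$ and $R=0$.
- The gradient, Lion and Kreisselmeier equations $\dot z_2=-\Gamma\Psi\Psi^\top z_2$, with $\Psi=\mu$, $M$ and $\Omega^{1/2}$, respectively. Here $A=I$ and $R=0$.
- Regularized least squares with forgetting, $\dot z_2=-P^{-1}\mu\mu^\top z_2$ with $P=\Gamma^{-1}+\Omega$. Take $\Psi=[\mu\ \ \Omega^{1/2}]$. The identity $P^{-1}=\Gamma(I-\Omega P^{-1})$ gives (9), and the derivative of $z_2^\top Pz_2$ equals $-(\mu^\top z_2)^2-\nu z_2^\top\Omega z_2$.

## III. CONVERGENCE ANALYSIS

Assumption 1 is in force throughout this section.

### A. Effect of the Filters

A bounded, locally absolutely continuous $v:\mathbb R_+\to\mathbb R^q$ is called an *escape curve for* $\Gamma$ if

$$\liminf_{t\to\infty}|v|>0,\qquad \mu^\top v\in\mathcal L_2,\qquad \Gamma^{-1}\dot v=\tilde\Psi u+d, \tag{11}$$

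for some $\tilde\Psi$ equivalent to $\mu$, some $u\in\mathcal L_2$ and some $d\in\mathcal L_1\cap\mathcal L_2$. Such a curve has $\dot v\in\mathcal L_2$. Hence $\Psi^\top v\in\mathcal L_2$ for every $\Psi$ dominated by $\mu$.

*Lemma 2:* A dissipative estimator with gain $\Gamma$ fails to converge if and only if there is an escape curve for $\Gamma$.

*Proof:* By (9) and (10), every solution is bounded and has $Nz,\dot z\in\mathcal L_2$. In particular, $z_1\to0$. If $z\not\to0$, then $z^\top Pz$ decreases to a positive limit, so $\liminf|z_2|>0$. By (7) and (9), $z_2$ is an escape curve with $\tilde\Psi=\Psi$ and $d=0$.

Conversely, let $v$ be an escape curve. For $T>0$, solve the adjoint equation on $[0,T]$:

$$\dot\lambda=N^\top A^\top ND\lambda,\qquad \lambda(T)=\mathrm{col}[0,\Gamma^{-1}v(T)].$$

Inequality (10), read as a matrix inequality and applied to the vector $P^{-1}\lambda$, gives

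$$\frac{d}{dt}(\lambda^\top P^{-1}\lambda)\ge c|NP^{-1}\lambda|^2.$$

Thus $\sup_{[0,T]}|\lambda|$ and $\|NP^{-1}\lambda\|_T$ are bounded independently of $T$. So is $\|ND\lambda\|_T$, because

$$ND\lambda=(I+NDN^\top R)\,NP^{-1}\lambda.$$

Let $p=\Gamma\lambda_2$, where $\lambda_2$ is the second block of $\lambda$. It follows that $\Gamma^{-1}\dot p=\Psi u_p$, with $\|u_p\|_T+\|\Psi^\top p\|_T\le C$. By (7), also $\|\tilde\Psi^\top p\|_T\le C$. Now

$$\frac{d}{dt}(p^\top\Gamma^{-1}v)=u_p^\top\Psi^\top v+u^\top\tilde\Psi^\top p+d^\top p.$$

Integration over $[s,T]$ yields

$$\Big||v(T)|_\Gamma^2-\lambda_2^\top(s)v(s)\Big|\le C\Big(\|\Psi^\top v\|_{\mathcal L_2[s,\infty)}+\|u\|_{\mathcal L_2[s,\infty)}+\|d\|_{\mathcal L_1[s,\infty)}\Big),$$

with $C$ independent of $s$ and $T$.

Suppose that the estimator converges, and let $X$ be its transition matrix. For fixed $s$, $\lambda(s)=X^\top(T,s)\lambda(T)\to0$ as $T\to\infty$. Letting first $T\to\infty$ and then $s\to\infty$ gives $v(T)\to0$, which contradicts (11). ∎

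*Proposition 1:* Under Assumption 1, a dissipative estimator with gain $\Gamma$ converges if and only if $\Gamma\in\mathcal S(\varphi)$. In particular, convergence of (2)–(4) does not depend on $r$, $B$, $k$ or $M(0)$. The set $\mathcal S(\varphi)$ is a $G_\delta$ cone.

*Proof 1:* Condition (11) does not refer to the estimator, so the first claim follows from Lemma 2. The condition is also unchanged when $\Gamma$ is multiplied by a positive scalar, so $\mathcal S(\varphi)$ is a cone.

Let $X_\Gamma$ be the transition matrix of the gradient law. It is continuous in $\Gamma$ and nonexpansive in $|\cdot|_\Gamma$. Therefore

$$\mathcal S(\varphi)=\bigcap_{j\ge1}\ \bigcup_{t\ge0}\{\Gamma:\|X_\Gamma(t,0)\|<1/j\}$$

is $G_\delta$. ∎

*Remark 1:* By Lemmas 1 and 2, $\mathcal S(\varphi)$ does not depend on $\mu(0)$. It is also unchanged when a bounded $\mathcal L_2$ signal is added to $\varphi$.

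*Remark 2:* The dynamic-vector estimator in [1] also allows a nonscalar $B$, which acts on the components of the regressor. That case is excluded here because inequality (15) of [1] need not hold for it.

### B. Effect of the Adaptation Gain

The mechanism is as follows. When the regressor turns slowly, an error orthogonal to it is carried along almost without loss. After a closed path the error returns rotated, by an angle that depends on $\Gamma$. The regressor can then remove the component that has left the initial direction. The main task is to show that the angle can be prescribed as a function of $\Gamma$.

For a $C^1$ path $\mu:[0,1]\to\mathbb R^q\setminus\{0\}$, define the *transport* by

$$v'=-\Gamma\mu\,\frac{\mu'^\top v}{\mu^\top\Gamma\mu},\qquad \mu^\top(0)v(0)=0. \tag{12}$$

It keeps $\mu^\top v=0$ and preserves $|v|_\Gamma$. It does not depend on the parametrization, and reversing the path inverts it. For a closed path, let $T_\Gamma$ denote the resulting isometry of $\mu(0)^\perp$.

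*Lemma 3:* Let $K\subset\mathcal P$ be compact, and consider $\dot v=-\Gamma\mu\mu^\top v$ with $\Gamma\in K$.

(i) If a fixed path is traversed in time $\tau$ and $v(0)\in\mu(0)^\perp$, then $v(\tau)$ differs from the transport of $v(0)$ by at most $C\tau^{-1/2}|v(0)|_\Gamma$ in the norm $|\cdot|_\Gamma$. The constant depends only on the path and on $K$.

(ii) Let $\mu$ be continuous and periodic, with values spanning the hyperplane $n^\perp$. Then the transition matrix over $j$ periods tends to the $\Gamma$-orthogonal projector $\Pi_\Gamma$ onto $\mathbb Rn$, geometrically in $j$ and uniformly on $K$.

*Proof:* (i) The transported vector $\bar v$ satisfies $\mu^\top\bar v=0$ and $\dot{\bar v}=-\Gamma\mu u$, where $|u|\le C|v(0)|_\Gamma/\tau$. For $\delta=v-\bar v$,

$$\frac{d}{dt}|\delta|_\Gamma^2=-2(\mu^\top\delta)^2+2u\,\mu^\top\delta\le u^2/2.$$

Integrate over $[0,\tau]$.

(ii) The transition matrix $U_\Gamma$ over one period fixes $n$. It preserves the $\Gamma$-orthogonal complement of $n$, since $n^\top\Gamma^{-1}v$ is constant. If $|U_\Gamma v|_\Gamma=|v|_\Gamma$, then the solution through $v$ is constant and orthogonal to all values of $\mu$, so $v\in\mathbb Rn$. Hence $\|U_\Gamma-\Pi_\Gamma\|_\Gamma<1$, uniformly on $K$ by continuity. Finally, $U_\Gamma^j-\Pi_\Gamma=(U_\Gamma-\Pi_\Gamma)^j$. ∎

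Put $m=q-1$ and define the normalized gains

$$\mathcal G=\begin{cases}\{\Gamma\in\mathcal P:\Gamma_{qq}=1\},&q\ge4,\\ \{\mathrm{diag}(g,g,1):g>0\},&q=3.\end{cases}$$

A *loop* is a path $\mu=\mathrm{col}[w,1]$, where $w$ runs through a closed polygon based at $0$ in the open unit ball of $\mathbb R^m$. It is parametrized smoothly and pauses at each vertex, so concatenations of loops are smooth. Let $n_\Gamma,n'_\Gamma$ be obtained from $e_1,e_2$ by the Gram–Schmidt process in $|\cdot|_\Gamma$.

*Lemma 4:* Let $q\ge3$, let $K\subset\mathcal G$ be compact, and let $\alpha:K\to\mathbb R$ be continuous. For every $\varepsilon>0$ there is a loop such that

$$\big|T_\Gamma n_\Gamma-\cos\alpha(\Gamma)\,n_\Gamma-\sin\alpha(\Gamma)\,n'_\Gamma\big|_\Gamma<\varepsilon\quad\text{for all }\Gamma\in K. \tag{13}$$

*Proof:* *Step 1: curvature.* Let $G$ be the upper left $m\times m$ block of $\Gamma$. Put $Q(w)=\mu^\top\Gamma\mu$, let $h(w)$ consist of the first $m$ entries of $\Gamma\mu/Q$, and put $\Sigma(w)=G/Q-hh^\top$. With $h_0=h(0)$ and $\Sigma_0=\Sigma(0)$,

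$$\Gamma=\begin{bmatrix}\Sigma_0+h_0h_0^\top&h_0\\h_0^\top&1\end{bmatrix},\qquad |\mathrm{col}[\xi,0]|_\Gamma^2=\xi^\top\Sigma_0^{-1}\xi.$$

In the coordinates $v=\mathrm{col}[\xi,-w^\top\xi]$ on $\mu^\perp$, equation (12) becomes $\xi'=-h(w)\,w'^\top\xi$. Differentiation in a direction $b\in\mathbb R^m$ gives

$$\partial_bh=\Sigma b-(h^\top b)h,\qquad \partial_b\Sigma=-2(h^\top b)\Sigma-\Sigma bh^\top-hb^\top\Sigma. \tag{14}$$

Write $b\wedge c=bc^\top-cb^\top$. By (14), the curvature of the transport is

$$[\partial_b+hb^\top,\ \partial_c+hc^\top]=\Sigma\,(b\wedge c).$$

Let $E(w)$ be the transport along the segment from $0$ to $w$, and put

$$\Theta(w;b,c)=\Sigma_0^{-1}E^{-1}(w)\,\Sigma(w)(b\wedge c)\,E(w). \tag{15}$$

Consider the loop that goes to $w$, runs round the parallelogram with sides $\delta b,\delta c$, and returns. Its transport is $I\pm\delta^2\Sigma_0\Theta+O(\delta^3)$, uniformly on $K$. The sign is set by the orientation.

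*Step 2: a Lie algebra of functions of $\Gamma$.* Let $\mathcal H$ be the closure, in the Banach algebra $C(K,\mathbb R^{m\times m})$, of the functions $\Gamma\mapsto T_\Gamma$ given by loops. It is closed under products, and its elements preserve the form $\Sigma_0^{-1}$. Let $\mathfrak L$ be the set of continuous skew-symmetric matrix functions $Y$ on $K$ such that $\exp(s\Sigma_0Y)\in\mathcal H$ for all $s\in\mathbb R$.

The Lie product and commutator formulas hold in any Banach algebra. They show that $\mathfrak L$ is a closed linear space which is invariant under the bracket

$$\{Y,Z\}=Y\Sigma_0Z-Z\Sigma_0Y.$$

Repeat the loop of Step 1 $j$ times with $\delta^2=|s|/j$, and let $j\to\infty$. This gives $\exp(s\Sigma_0\Theta)\in\mathcal H$. Hence $\Theta$ is skew-symmetric and belongs to $\mathfrak L$. Its derivatives in $w$ belong to $\mathfrak L$ as well, since $\Theta$ is jointly smooth in $(w,\Gamma)$.

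At $w=0$, (15) shows that $\mathfrak L$ contains all constant skew-symmetric matrices. Also $\partial_bE(0)=-h_0b^\top$, so (14) gives

$$\frac{d}{ds}\Theta(sb;b,c)\Big|_{s=0}=-2(h_0^\top b)\,b\wedge c-bh_0^\top(b\wedge c)-(b\wedge c)h_0b^\top=-3(h_0^\top b)\,b\wedge c. \tag{16}$$

The next two steps show that $\mathfrak L$ contains every continuous skew-symmetric function.

*Step 3: the case $q\ge4$.* Fix a set $J$ of three indices in $\{1,\dots,m\}$. Let $\mathfrak L_J$ consist of the elements of $\mathfrak L$ supported on $J\times J$, and let $S$ be the $J\times J$ block of $\Sigma_0$. Identify $3\times3$ skew-symmetric matrices with vectors through the cross product. Then $\{Y,Z\}=S(Y\times Z)$. Indeed, by rotational covariance it suffices to check this for diagonal $S$ and basis vectors.

Write $(X,Y,Z)$ for the scalar triple product. The identities $Su\times Su'=(\det S)S^{-1}(u\times u')$ and $(X\times Y)\times(X\times Z)=(X,Y,Z)X$ give

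$$\{\{X,Y\},\{X,Z\}\}=(\det S)\,(X,Y,Z)\,X. \tag{17}$$

Let $X,Y,Z,W\in\mathfrak L_J$. Polarizing (17) and permuting the arguments shows that $\mathfrak L_J$ contains $\det S$ times each of

$$(X,Y,Z)W+(W,Y,Z)X,\quad (X,Y,Z)W+(X,W,Z)Y,\quad (X,Y,Z)W+(X,Y,W)Z.$$

By Cramer's rule, these three expressions add up to $4(X,Y,Z)W$.

Let $\mathcal A_J$ be the set of $\psi\in C(K)$ with $\psi\mathfrak L_J\subset\mathfrak L_J$. It is a closed algebra containing the constants, and it has just been shown to contain $(\det S)(X,Y,Z)$. Taking constant basis vectors gives $\det S\in\mathcal A_J$. Since $\det S>0$, polynomial approximation gives $1/\det S\in\mathcal A_J$. Thus all triple products belong to $\mathcal A_J$, and so does every component of every element of $\mathfrak L_J$. It follows that, for any two distinct $i,j\in J$,

$$\mathcal A_J=\{\psi\in C(K):\psi\,e_i\wedge e_j\in\mathfrak L\}.$$

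Triples that share two indices therefore have the same algebra. Hence all the $\mathcal A_J$ equal one algebra $\mathcal A$. It contains the entries of $\Sigma_0$, because the brackets of constant basis vectors are the columns of $S$ up to sign. It contains the entries of $h_0$ by (16). These functions determine $\Gamma$, so $\mathcal A=C(K)$ by the Stone–Weierstrass theorem.

*Step 4: the case $q=3$.* Here $\Theta(w;e_1,e_2)=\kappa\,e_1\wedge e_2$ for a continuous scalar $\kappa$, with $\kappa=1$ at $w=0$. Taking determinants in (15) gives $\kappa^2=\det\Sigma(w)/\det\Sigma_0$. For $\Gamma=\mathrm{diag}(g,g,1)$, the eigenvalues of $\Sigma(w)$ are $g/Q$ and $g/Q^2$, where $Q=1+g|w|^2$. Hence

$$\kappa=(1+g|w|^2)^{-3/2}.$$

Successive derivatives with respect to $|w|^2$ at zero are nonzero multiples of $1,g,g^2,\dots$. By the Weierstrass theorem, $\mathfrak L$ again contains every continuous skew-symmetric function.

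*Step 5: the rotation.* Regard $n_\Gamma,n'_\Gamma$ as vectors in $\mathbb R^m$, and take

$$Y=\alpha\,\Sigma_0^{-1}(n'_\Gamma\wedge n_\Gamma)\Sigma_0^{-1}\in\mathfrak L.$$

Then $\exp(\Sigma_0Y)\in\mathcal H$ maps $n_\Gamma$ to $\cos\alpha\,n_\Gamma+\sin\alpha\,n'_\Gamma$. This proves (13). ∎

The main result follows.

*Proposition 2:*

(i) Let $q\ge4$. A set $\mathcal S\subset\mathcal P$ equals $\mathcal S(\varphi)$ for some bounded regressor $\varphi(t)$ if and only if it is a $G_\delta$ cone.

(ii) Let $q=3$. A subset of $(0,\infty)$ equals $\{g:\mathrm{diag}(g,g,1)\in\mathcal S(\varphi)\}$ for some bounded regressor $\varphi(t)$ if and only if it is $G_\delta$.

In both cases $\varphi$ can be chosen smooth, with every derivative bounded, and such that $\lim_{t\to\infty}t^{-1}\int_0^t\varphi\varphi^\top ds$ exists and is positive definite.

*Proof 2:* Necessity follows from Proposition 1. Since $\mathcal S(\varphi)$ is always a cone, it suffices to realize a given $G_\delta$ subset $\mathcal S_0$ of $\mathcal G$ as $\mathcal S(\varphi)\cap\mathcal G$. A signal $\mu$ will be constructed, and then $\varphi=\mu+\dot\mu$.

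*Step 1: the angles.* Write $\mathcal S_0=\bigcap_l\mathcal U_l$, with $\mathcal U_l$ open in $\mathcal G$ and decreasing. Choose continuous $d_l\ge0$ which is positive exactly on $\mathcal U_l$. The functions

$$\min(1,jd_l)-\min(1,(j-1)d_l),\qquad j,l\ge1,$$

are continuous with values in $[0,1]$. Their sum over $j$ is the indicator of $\mathcal U_l$. Enumerate their square roots as $\alpha_1,\alpha_2,\dots$. Then $\sum_i\alpha_i^2(\Gamma)=\infty$ if and only if $\Gamma\in\mathcal S_0$.

*Step 2: the regressor.* Let $K_i$ be compact sets increasing to $\mathcal G$. Two fixed loops are used.

- The *test loop* goes out and back along each of the axes $2,\dots,m$. Its values span $e_1^\perp$.
- The *neutral loop* goes out and back along each of the axes $1,\dots,m$. Its transport is the identity for every $\Gamma$, and its average Gramian $R_0$ is positive definite.

Block $i$ has two parts. The first is the loop of Lemma 4 for $K_i$, $\alpha_i$ and $\varepsilon=2^{-i}$. It is traversed so slowly that the error in Lemma 3(i) is at most $2^{-i}$ for unit vectors and $\Gamma\in K_i$, and that the first $i$ derivatives of $\mu$ are bounded by one. The second part repeats the test loop, with unit period, until its transition matrix is within $2^{-i}$ of $\Pi_\Gamma$ on $K_i$. Let $\tau_i$ be the duration of the block.

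Choose integers $j_1<j_2<\cdots$ with $j_i\ge\tau_1+\dots+\tau_i$. The signal $\mu$ consists of successive traversals of the neutral loop, the $j$th of duration $j^3$, with block $i$ inserted after traversal $j_i$.

This signal is smooth and each of its derivatives is bounded. During traversal $j$, or a block following it, the earlier traversals have occupied a time of order $j^4$. All the other elapsed time is at most $j^3+j$. Thus the average of $\mu\mu^\top$ tends to $R_0$. The average of $|\dot\mu|^2$ tends to zero, so the average of $\varphi\varphi^\top$ also tends to $R_0$.

*Step 3: the convergent gains.* Fix $\Gamma\in\mathcal G$, write $n=n_\Gamma$ and $c_i=\cos\alpha_i(\Gamma)$, and let $t_i$ be the end of block $i$. For large $i$, $\Gamma\in K_i$. Because $X_\Gamma$ is nonexpansive, the errors of consecutive pieces add. Lemmas 3 and 4 give

$$|X_\Gamma(t_i,t_{i-1})n-c_in|_\Gamma\le\delta_i:=3\cdot2^{-i}+C_\Gamma\sum_{j_{i-1}<j\le j_i}j^{-3/2}.$$

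The $\delta_i$ are summable. By induction, for large $i$ and all $p>i$,

$$\Big|X_\Gamma(t_p,t_i)n-\Big(\prod_{l=i+1}^{p}c_l\Big)n\Big|_\Gamma\le\sum_{l>i}\delta_l. \tag{18}$$

Suppose that $\Gamma\notin\mathcal S_0$. Then $\sum\alpha_l^2(\Gamma)<\infty$. For sufficiently large $i$, (18) gives $|X_\Gamma(t_p,t_i)n|_\Gamma\ge1/2$ for all $p>i$. The solution with $v(t_i)=n$ does not tend to zero.

Suppose that $\Gamma\in\mathcal S_0$. Then the product in (18) tends to zero as $p\to\infty$, for every $i$. Block $i$ ends with the test loops, so every solution has $v(t_i)$ within $2^{-i}|v(0)|_\Gamma$ of $\mathbb Rn$. Therefore

$$\lim_{t\to\infty}|v(t)|_\Gamma\le\Big(2^{-i}+\sum_{l>i}\delta_l\Big)|v(0)|_\Gamma.$$

Letting $i\to\infty$ proves convergence. Hence $\mathcal S(\varphi)\cap\mathcal G=\mathcal S_0$. ∎

### C. Discussion

By Proposition 1, the conclusions of Proposition 2 hold simultaneously for all dissipative estimators. No tuning of the filters within Assumption 1 can make the estimator (2)–(4) converge for a gain outside $\mathcal S(\varphi)$.

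*Remark 3:* For $q\ge4$, every open cone and every closed cone occurs as $\mathcal S(\varphi)$. So does the complement of any countable union of rays. For example, there is a regressor for which convergence fails exactly when $\Gamma$ is a multiple of a rational matrix.

*Remark 4:* For a constant invertible matrix $L$, the substitution $v\mapsto L^\top v$ shows that $\Gamma\in\mathcal S(L\varphi)$ if and only if $L^\top\Gamma L\in\mathcal S(\varphi)$. As $L$ varies, $L^\top\Gamma L$ runs through $\mathcal P$. For $q\ge3$, the set $\mathcal S(\varphi)$ can be nonempty and different from $\mathcal P$. Consequently, *no condition invariant under $\varphi\mapsto L\varphi$ is necessary and sufficient for convergence with a given gain.* PE, the condition $\det M\notin\mathcal L_2$ with zero initial filter state, and the summability condition on window Gramians in [10] all have this invariance.

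The next result gives three situations in which the gain has no effect on convergence.

*Proposition 3:* Let Assumption 1 hold.

(i) If $\lambda_{\min}(\Psi\Psi^\top)\notin\mathcal L_1$ for some $\Psi$ dominated by $\mu$, then $\mathcal S(\varphi)=\mathcal P$. This holds if $\det\Omega\notin\mathcal L_2$, or if $\det M\notin\mathcal L_2$ for one bank (2) with $r=q$.

(ii) If $q\le2$, then $\mathcal S(\varphi)$ is empty or equals $\mathcal P$.

(iii) Suppose that the second smallest eigenvalue of $\Omega$ is bounded away from zero for large $t$. Then $\mathcal S(\varphi)=\mathcal P$ if $\lambda_{\min}(\Omega)\notin\mathcal L_1$, and $\mathcal S(\varphi)$ is empty otherwise.

*Proof 3:* (i) An escape curve has $\Psi^\top v\in\mathcal L_2$ and $\liminf|v|>0$, which forces $\lambda_{\min}(\Psi\Psi^\top)\in\mathcal L_1$. For the last claim, boundedness gives $(\det\Omega)^2\le C\lambda_{\min}(\Omega)$ and $(\det M)^2\le C\lambda_{\min}(MM^\top)$.

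(ii) For $q=1$, the set $\mathcal P$ is a single ray. Let $q=2$, and let $v$ be a solution of (6), for some gain, that does not tend to zero. For an arbitrary $\Gamma\in\mathcal P$, put $\bar v=v/|v|_\Gamma$. Split $\mu=\mu_\parallel+\mu_\perp$ into its Euclidean components along and across $v$. Then

$$\mu_\parallel\in\mathcal L_2,\qquad \Gamma^{-1}\dot{\bar v}\perp v,\qquad |\dot{\bar v}|\le C|\mu||\mu_\parallel|.$$

Where $|\mu_\perp|>|\mu_\parallel|$, the fact that $v^\perp$ is a line gives $\Gamma^{-1}\dot{\bar v}=\mu_\perp u$ with $|u|\le C|\mu_\parallel|$. Elsewhere put $u=0$. In both cases, $d=\Gamma^{-1}\dot{\bar v}-\mu u$ satisfies $|d|\le C|\mu_\parallel|^2$. Thus $\bar v$ is an escape curve for $\Gamma$.

(iii) The first case follows from (i). Suppose that $\omega=\lambda_{\min}(\Omega)\in\mathcal L_1$. Being Lipschitz, $\omega$ tends to zero. For large $t$ it is therefore a simple eigenvalue with a uniform gap. Its unit eigenvector $n$ can be chosen differentiable, and (8) gives

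$$\dot\omega=-\nu\omega+(\mu^\top n)^2,\qquad (\Omega-\omega I)\dot n=-(I-nn^\top)\mu\,\mu^\top n.$$

Hence $\mu^\top n$ and $\dot n$ are square integrable. For any $\Gamma$, the curve $v=n/|n|_\Gamma$ has $\Gamma^{-1}\dot v\in n^\perp$, and $\Omega^{1/2}$ has a uniformly bounded inverse on $n^\perp$. Thus $v$, extended as a constant to the initial time interval, is an escape curve with $\tilde\Psi=\Omega^{1/2}$. ∎

*Remark 5:* By part (i), the non-square-integrability condition of [1] already makes the dynamic-vector estimator with scalar $B$ converge. The dynamic matrix need not be implemented for this purpose. It may still improve the speed of convergence, which Proposition 1 does not address.

Under PE all gains converge, but Lemma 4 still applies to the rate.

*Proposition 4:* Let $q\ge3$, let $K\subset\mathcal G$ be compact, let $\rho:K\to[0,1]$ be continuous, and let $\varepsilon>0$. There is a smooth periodic PE signal $\mu$ such that, for every $\Gamma\in K$, the monodromy matrix of $\dot v=-\Gamma\mu\mu^\top v$ has spectral radius within $\varepsilon$ of $\rho(\Gamma)$.

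*Proof 4:* Let one period consist of many test loops, a slow neutral loop and a slow loop from Lemma 4 with $\alpha=\arccos\rho$. The neutral loop ensures PE. By Lemmas 3 and 4, the monodromy matrix can be made uniformly close to

$$(\cos\alpha\,n_\Gamma+\sin\alpha\,n'_\Gamma)\,n_\Gamma^\top\Gamma^{-1}.$$

This matrix has rank one and trace $\rho(\Gamma)$. The spectral radius is uniformly continuous on bounded sets of matrices, which proves the claim. ∎

## IV. ANALYTICAL EXAMPLE

Consider (1) with $q=3$, $f=1$, $g_0=g_1=-y$ and $\varphi=\mu+\dot\mu$, and take $k(y)=y$. The Lipschitz signal $\mu$ consists of cycles $i=1,2,\dots$, each with two phases.

1. First $\mu=\mathrm{col}[\sqrt3\cos s,\sqrt3\sin s,1]$, where $s$ increases uniformly from $0$ to $2\pi$ in time $i^3$.
2. Then $\mu=\mathrm{col}[\sqrt3\cos s,0,1]$, where $s$ increases from $0$ to $2\pi i$ at unit speed.

Let $\Gamma=\mathrm{diag}(g,g,1)$. In the coordinates $\Gamma^{-1/2}v$, equation (12) is parallel transport on the unit sphere along the direction of $\Gamma^{1/2}\mu$. During the first phase, this direction describes a circle whose colatitude has cosine $(1+3g)^{-1/2}$. The transport is a rotation by the enclosed area, which is $2\pi\big(1-(1+3g)^{-1/2}\big)$.

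During the second phase the values of $\mu$ span $e_2^\perp$. By Lemma 3, estimate (18) holds with $n=e_2/|e_2|_\Gamma$, with summable errors, and with every $c_l$ equal to

$$c(g)=\cos\frac{2\pi}{\sqrt{1+3g}}.$$

For $g>0$, one has $|c(g)|=1$ only when $g=1$. The last step of Proof 2 and Proposition 1 give the following conclusion: for every $r$, $B$ and $M(0)$, the estimator (2)–(4) converges if and only if $g\ne1$.

Thus the gain $\Gamma=\gamma I$ fails for every $\gamma>0$ and every filter bank. The same gain succeeds once $\theta_3$ is expressed in any different unit. By Proposition 3(i), $\det M\in\mathcal L_2$ for every square bank, so the determinant condition does not detect this convergence.

## V. CONCLUSION

For bounded regressors, convergence of a dissipative estimator is determined by the regressor and by the adaptation gain up to scale. The dependence on the gain is absent for $q\le2$ and possible for $q\ge3$. For $q\ge4$, the sets of convergent gains are exactly the $G_\delta$ cones. For $q=3$ they have been classified only along one family of diagonal gains, and their full description remains open. Estimators that retain data indefinitely, such as least squares without forgetting, lie outside the class considered here.
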